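# Least Squares with Shuffled Labels: The Limit in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Where does least squares go when the labels of a linear model are shuffled? Abid, Poon and Zou showed that with one Gaussian feature it converges to an inflated multiple of the true weight, and suggested that this amplification persists in higher dimensions. We find the limit in every fixed dimension $d\ge2$. The estimator almost surely fails to converge. It converges in distribution to the minimizer of an explicit random field on an ellipsoid. As the noise level $\sigma$ decreases, the error of this limit is typically Gaussian and of size $\sigma^2\sqrt{\log(1/\sigma)}$, which exceeds the amplification bias. Consequently, amplification in the Euclidean norm can fail with probability close to $1/2$. In the norm given by the second moments of the features, we prove amplification for general designs. We also find the exact limiting norm and error when $d$ grows, up to any fraction of the sample size less than one.

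## 1 Introduction

The classical theory of least squares assumes that each label arrives attached to its own features. In flow cytometry, record linkage and anonymized data, this attachment can be lost. One then observes features $\boldsymbol x\in\mathbb R^{n\times d}$ and labels

$$y=\boldsymbol\pi_0\boldsymbol xw_0+e,\tag{1}$$

with unknown weights $w_0$, an unknown permutation matrix $\boldsymbol\pi_0$, and noise $e$ of variance $\sigma^2$. The least-squares (LS) estimator fits the weights and the permutation together:

$$\hat w_{\rm LS}=\arg\min_w\min_{\boldsymbol\pi}|\boldsymbol\pi\boldsymbol xw-y|^2=\arg\min_w|(\boldsymbol xw)^\uparrow-y^\uparrow|^2.\tag{2}$$

Here $v^\uparrow$ is the increasing rearrangement of $v$.

Abid, Poon and Zou [1, Theorem 1] treated one feature with law $N(\mu_X,\sigma_X^2)$ and obtained

$$\hat w_{\rm LS}\to w_0\,\frac{\mu_X^2+\sigma_X\sqrt{\sigma_X^2+\sigma^2/w_0^2}}{\mu_X^2+\sigma_X^2}.\tag{3}$$

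They called this *amplification bias*. They left $d>1$ open, and suggested from simulations that the estimator remains inconsistent and longer than $w_0$. The behavior for $d>1$ turns out to be different in kind.

**Example: Three Features.** Figure 3 of [1] uses independent $N(1,1)$ features, $w_0=(1,1,1)$ and $\sigma=1$. Our results show that $\hat w_{\rm LS}$ has no limit in this experiment. Its law tends to the uniform law on the unit circle centered at $w_0$ and perpendicular to $w_0$. Its relative error tends to $1/\sqrt3\approx0.58$. Stretching $w_0$ to the same length would give an error of only $0.15$.

In this paper we determine the limit law of $\hat w_{\rm LS}$ for every nondegenerate Gaussian design of fixed dimension $d\ge2$ (Section 2.1). We then evaluate this law at small noise (Section 2.2), let the dimension grow (Section 2.3), and treat non-Gaussian designs (Section 2.4). Sections 3 and 4 discuss the results and conclude. All proofs are in Appendix A.

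**Related Work.** Slawski and Ben-David [2, Proposition 1] extended the inconsistency in (3) to general $d$ in the case $w_0=0$. For standard Gaussian features they proved $|\hat w_{\rm LS}|^2\ge \frac{n}{2n+d}\frac{\sigma^2}{32\pi^2}$ with high probability. Our results give the exact limit, for every $w_0$. Wang, Ben-David and Slawski [3] analyzed $d=1$ by reading (2) as a Wasserstein distance, a viewpoint we use in Section 2.4.

Recovery of the permutation, which requires vanishing noise, is studied in [4, 5], and lower bounds for estimating $w_0$ are given in [6]. For Gaussian features, the laws of the features and of the labels determine $w_0$ only up to an ellipsoid [7, 8]. Gong, Wu and Xu [9] showed that the sample fluctuations nevertheless allow consistent estimation as $\sigma\to0$. Their estimator is built from sums of Hermite polynomials, and the variables in (4) below are the Gaussian limits of such sums. To our knowledge, the limit law of (2) for $d>1$ has not been found before.

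Two earlier ideas are central to our proof. Bai and Hsing [10] bounded the likelihood ratio between a shuffled sample and two independent samples; see also [11]. De Wet and Venter [12] and del Barrio et al. [13] found chi-squared series with weights $1/k$ as limits of statistics that compare one sorted Gaussian sample with normal quantiles. We need an expansion of this kind for two dependent samples, uniformly over all directions.

## 2 The LS Estimator for Shuffled Regression

Until Section 2.4, the rows of $\boldsymbol x$ are independent $N(\mu,\Sigma)$ vectors with $\Sigma$ positive definite. The design of [1] is the case of diagonal $\Sigma$. The noise $e\sim N(0,\sigma^2I)$, with $\sigma>0$, is independent of $(\boldsymbol x,\boldsymbol\pi_0)$. Since (2) uses only $y^\uparrow$, we may take $\boldsymbol\pi_0=I$. Almost sure statements refer to the first $n$ terms of one i.i.d. sequence of feature–label pairs. For $n>d$ the minimizer in (2) is almost surely unique (Lemma 1).

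Write $\langle w,w'\rangle_\Sigma=w^\top\Sigma w'$, with norm $|w|_\Sigma$, and set

$$s=|w_0|_\Sigma,\qquad \tau=\sqrt{s^2+\sigma^2},\qquad \rho=s/\tau,\qquad a=\Sigma^{-1/2}\mu,\qquad u_0=\Sigma^{1/2}w_0=s\theta_0.$$

Here $\theta_0$ lies on the unit sphere $\mathbb S\subset\mathbb R^d$, and is arbitrary if $w_0=0$. Convergence in distribution is written $\Rightarrow$.

### 2.1 Fixed $d$

The weights whose noiseless predictions have the same law as the noisy labels form the ellipsoid

$$\mathcal E=\{w:\ \mu^\top w=\mu^\top w_0,\ |w|_\Sigma^2=|w_0|_\Sigma^2+\sigma^2\}=\tau\Sigma^{-1/2}M,$$

where $M=\{\theta\in\mathbb S:\langle a,\theta\rangle=\rho\langle a,\theta_0\rangle\}$. If $\mu=0$, then $M=\mathbb S$. If $\mu\ne0$ and $d\ge2$, then $M$ is a sphere of dimension $d-2$ and positive radius. The population loss vanishes on all of $\mathcal E$, so a law of large numbers cannot tell which point is selected.

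The selection is made by the following field. For $k\ge1$, let $G_k\in(\mathbb R^d)^{\otimes k}$ and $N_k\in\mathbb R$ have standard normal entries, all independent. Define

$$Z_k(\theta)=\langle G_k,\theta^{\otimes k}\rangle,\qquad Y_k=\rho^kZ_k(\theta_0)+\sqrt{1-\rho^{2k}}\,N_k,\tag{4}$$

$$H(\theta)=\sum_{k\in\mathcal K}\frac{(Z_k(\theta)-Y_k)^2-2}{k},\qquad \mathcal K=\begin{cases}\{3,4,5,\dots\}&\text{if }\mu\ne0,\\ \{1,3,4,5,\dots\}&\text{if }\mu=0.\end{cases}\tag{5}$$

The index $k=2$ is absent because least squares adjusts the variance of its predictions. The index $k=1$ is absent when it can also adjust their mean.

**Theorem 1.** *Fix $d\ge2$, or $d=1$ with $\mu=0$.*

*(a) The field $H$ has a continuous version, which almost surely has a unique minimizer $\Theta$ on $M$. As $n\to\infty$,*

$$\hat w_{\rm LS}\ \Rightarrow\ w_\infty:=\tau\,\Sigma^{-1/2}\Theta.$$

*(b) With respect to the uniform probability on $M$, $\Theta$ has a density $f$. It satisfies $f>0$ almost everywhere and $\int f^2\le\prod_{k\in\mathcal K}(1-\rho^{2k})^{-1}$.*

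*(c) Almost surely, the sequence $\hat w_{\rm LS}$ is bounded and its set of limit points is exactly $\mathcal E$. In particular, it does not converge.*

The case $d=1$ shows that (3) needs the hypothesis $\mu_X\ne0$. Without it, the estimate changes sign infinitely often.

### 2.2 Small Noise

Part (b) shows that $\Theta$ is nearly uniform when the noise is large. When the noise is small, $\Theta$ concentrates near $\theta_0$, although the population loss is flat on $M$.

**Theorem 2.** *Fix $d\ge2$, $\mu$, $\Sigma$ and $w_0\ne0$. Let $\Pi$ be the orthogonal projection onto $\{u_0,a\}^\perp$.*

*(a) Unless $\mu$ is a nonzero multiple of $\Sigma w_0$, as $\sigma\to0$,*

$$\frac{s}{\sigma^2\sqrt{\log(1/\sigma)}}\ \Sigma^{1/2}(w_\infty-w_0)\ \Rightarrow\ N(0,\Pi).$$

*(b) If $\mu$ is a nonzero multiple of $\Sigma w_0$, then for every $\sigma>0$ the vector $\Sigma^{1/2}(w_\infty-w_0)/\sigma$ is uniform on the unit sphere of $u_0^\perp$.*

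The amplification $\tau-s$ is of order $\sigma^2$. Whenever $\Pi\ne0$, and so always for $d\ge3$, the random sideways error is larger. This decides the question about the Euclidean norm raised in [1].

**Corollary 1.** *Let $d\ge2$. If $\Sigma=\sigma_X^2I$, then $|\hat w_{\rm LS}|^2\to|w_0|^2+\sigma^2/\sigma_X^2$ almost surely. If instead $w_0\notin\operatorname{span}(\mu,\Sigma w_0)$, then*

$$\lim_{\sigma\to0}\mathbb P(|w_\infty|<|w_0|)=\lim_{\sigma\to0}\mathbb P(|w_\infty|>|w_0|)=\tfrac12.$$

The second case occurs within the design of [1]. An example is $\mu=(1,1,1)$, $\Sigma=\operatorname{diag}(1,2,3)$ and $w_0=(1,1,-1)$.

### 2.3 Growing $d$

When the dimension grows, the norm and the error both have deterministic limits, and a second amplification factor appears.

**Theorem 3.** *Fix $\sigma>0$, and let $d,\mu,\Sigma,w_0$ depend on $n$. Suppose that $d/\log\log n\to\infty$ and*

$$\frac dn\to\alpha\in[0,1),\qquad |w_0|_\Sigma\to s<\infty,\qquad \frac{(\mu^\top w_0)^2}{\mu^\top\Sigma^{-1}\mu+d/n}\to\gamma.$$

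*Then, in probability,*

$$|\hat w_{\rm LS}|_\Sigma^2\to\frac{s^2+\sigma^2+\alpha\gamma}{1-\alpha},\qquad \langle\hat w_{\rm LS},w_0\rangle_\Sigma\to\gamma.$$

For standard Gaussian features, the squared error therefore tends to $s^2+(s^2+\sigma^2)/(1-\alpha)$. In the setting of [2], where $w_0=0$, the squared norm tends to $\sigma^2/(1-\alpha)$.

### 2.4 Arbitrary Designs

One form of amplification does not require Gaussian laws, and its proof is elementary. Fix $d$, and let the rows be i.i.d. copies of a vector $X$ for which $\Omega=\mathbb EXX^\top$ is finite and positive definite. An intercept is allowed. Let the noise entries be i.i.d., independent of the features, with mean $0$ and variance $\sigma^2<\infty$. Let $R(w)$ be the squared 2-Wasserstein distance between the laws of $\langle X,w\rangle$ and $Y=\langle X,w_0\rangle+e_1$.

**Theorem 4.** *The function $R$ attains its minimum $R_*$ on a compact set. Almost surely, for any choice of minimizers in (2), the distance from $\hat w_{\rm LS}$ to this set tends to zero, and*

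$$|\hat w_{\rm LS}|_\Omega^2\to|w_0|_\Omega^2+\sigma^2-R_*.$$

*If $\langle X,w_0\rangle$ is not constant and the noise has unbounded support, then $R_*<\sigma^2$. The estimator is then strictly amplified in the norm $|\cdot|_\Omega$, and hence inconsistent.*

## 3 Discussion

The proof of (3) needs only the leading term of the loss, which has order $n$. On $\mathcal E$ that term vanishes. The next term is $O(\log\log n)$ and is the same at every point of $\mathcal E$. The estimator is thus decided by the term of order one, which is the field $H$. This field carries information about $w_0$ because the features and labels come from the same units, so their sampling fluctuations are correlated.

The results have limits. Theorem 2 takes $n\to\infty$ before $\sigma\to0$, and we do not determine how large $n$ must be for a given $\sigma$. Theorem 3 omits dimensions that diverge no faster than $\log\log n$. For non-Gaussian designs, Theorem 4 does not say which minimizer of $R$ is chosen when there are several.

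## 4 Conclusion

With two or more Gaussian features, shuffled least squares wanders over an ellipsoid, and its limit law is that of the minimizer of (5). The inconsistency anticipated in [1] holds in every fixed dimension and for general designs. The anticipated amplification holds in the second-moment norm, and it can fail in the Euclidean norm.

## Appendix A. Proofs of the Theorems

Write $\boldsymbol x=\tilde{\boldsymbol x}\Sigma^{1/2}$ with $\tilde{\boldsymbol x}=\boldsymbol g+\mathbf 1a^\top$, where $\boldsymbol g$ is a standard Gaussian matrix. Then

$$y=\langle a,u_0\rangle\mathbf 1+\tau z',\qquad z'=(\boldsymbol gu_0+e)/\tau.$$

The pairs $((\boldsymbol g\theta_0)_i,z'_i)$ are i.i.d., with standard normal entries of correlation $\rho$. The vector $\hat u=\Sigma^{1/2}\hat w_{\rm LS}$ minimizes $L(u)=|(\tilde{\boldsymbol x}u)^\uparrow-y^\uparrow|^2$.

Let $\mathbb P$ be the law of this model. Let $\mathbb Q$ be the law under which $z'\sim N(0,I)$ is instead independent of $\boldsymbol g$.

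We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $h_k$ for the orthonormal Hermite polynomials. They satisfy $h_k'=\sqrt k\,h_{k-1}$. For standard jointly normal $A,B$ with correlation $t$, they also satisfy $\mathbb Eh_k(A)h_l(B)=t^k\mathbb 1\{k=l\}$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Constants $c,C>0$ never depend on $n$.

### A.1 Proof of Theorem 1

The argument rests on three lemmas, whose proofs follow it. The first lets us bound error terms under $\mathbb Q$. Its inequality is due to Bai and Hsing [10].

**Lemma 1.** *For $n>d$, the minimizer of $L$ is almost surely unique under both $\mathbb P$ and $\mathbb Q$. Every event $A$ determined by $(\boldsymbol g,z'^\uparrow)$ satisfies*

$$\mathbb P(A)^2\le\mathbb Q(A)\prod_{k\ge1}(1-\rho^{2k})^{-1}.$$

Put $\psi(\eta)=\eta\sqrt{\log(4/\eta)}$, which is increasing on $(0,2]$.

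**Lemma 2.** *For any index set $\mathcal K$, the series (5) converges almost surely and in $L^2$ at each $\theta$, and has a continuous version. With $H^\circ=H-\mathbb EH$, $p\ge2$ and constants independent of $\rho$,*

$$\|H^\circ(\theta)-H^\circ(\theta')\|_p\le C_p\psi(|\theta-\theta'|),\qquad \mathbb E\sup_{|\theta-\theta_0|\le\eta}|H^\circ(\theta)-H^\circ(\theta_0)|\le C_d\psi(\eta).\tag{6}$$

*For the index sets in (5), the minimizer of $H$ on $M$ is almost surely unique.*

For $\theta\in\mathbb S$ define

$$\Delta(\theta)=(\boldsymbol g\theta)^\uparrow-z'^\uparrow,\qquad q_i=\Phi^{-1}\Big(\frac i{n+1}\Big),\qquad b_k(\theta)=\frac1{\sqrt n}\sum_ih_{k-1}(q_i)\Delta_i(\theta).$$

Let $c_n=\mathbb E_{\mathbb Q}|\Delta(\theta)|^2$, which depends only on $n$.

**Lemma 3.** *Both $c_n$ and $\mathbb E|z'^\uparrow-q|^2$ are $O(\log\log n)$. Under $\mathbb P$, as random continuous functions on $\mathbb S$ with the uniform norm,*

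$$\big(|\Delta|^2-c_n,\ b_1,\ b_2\big)\ \Rightarrow\ \Big(\sum_{k\ge1}\frac{(Z_k-Y_k)^2-2}k,\ Z_1-Y_1,\ \frac{Z_2-Y_2}{\sqrt2}\Big).$$

*Proof of (a).* Write $u=r\theta$ with $r\ge0$ and $\theta\in\mathbb S$, and put $m=\langle a,u-u_0\rangle$. The residual is

$$(\tilde{\boldsymbol x}u)^\uparrow-y^\uparrow=\big[\tau\Delta(\theta)+(r-\tau)q+m\mathbf 1\big]+(r-\tau)\big((\boldsymbol g\theta)^\uparrow-q\big).\tag{7}$$

By symmetry $q\perp\mathbf 1$. Lemma 3 gives $|q|^2/n\to1$. It also shows that $\sup_\theta|\Delta(\theta)|$ and $\sup_\theta|(\boldsymbol g\theta)^\uparrow-q|$ are $O_P(\sqrt{\log\log n})$. With $D(u)=|r-\tau|+|m|$, we obtain, uniformly in $u$,

$$\sqrt{L(u)}\ge c\sqrt n\,D(u)-(1+D(u))\,O_P(\sqrt{\log\log n}).$$

On $\tau M$ we have $L=O_P(\log\log n)$. So, with probability tending to one, $\hat u$ lies in $U_n=\{u:D(u)\le n^{-1/3}\}$.

On $U_n$, the bracket in (7) has norm $O_P(n^{1/6})$ and the last term has norm $O_P(n^{-1/3}\sqrt{\log\log n})$. Dropping the last term therefore changes $L$ by $o_P(1)$, uniformly on $U_n$. Put $\iota=\mathbb 1\{a\ne0\}$, $\tilde b_2=\sqrt n\,b_2/|q|$, and

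$$H_n=|\Delta|^2-c_n-(\tilde b_2^2-1)-\iota(b_1^2-2).$$

Completing squares gives, uniformly on $U_n$,

$$L(u)=\tau^2\big(c_n-1-2\iota+H_n(\theta)\big)+\big(\tau\tilde b_2(\theta)+(r-\tau)|q|\big)^2+\iota\big(\tau b_1(\theta)+\sqrt n\,m\big)^2+o_P(1).\tag{8}$$

By Lemma 3, $H_n\Rightarrow H$, and $H_n,b_1,\tilde b_2$ are uniformly bounded and asymptotically equicontinuous in probability.

Let $\theta^*$ minimize $H_n$ on $M$, and put $r'=\tau-\tau\tilde b_2(\theta^*)/|q|$. If $a=0$, set $\theta'=\theta^*$. If $a\ne0$, move $\theta^*$ along the great circle through $a/|a|$ to a point $\theta'$ with

$$\langle a,r'\theta'-u_0\rangle=-\tau b_1(\theta^*)/\sqrt n.$$

Since $|\langle a,\theta^*\rangle|\le\rho|a|<|a|$, this is possible with probability tending to one, and $|\theta'-\theta^*|=O_P(n^{-1/2})$.

With probability tending to one, $r'\theta'\in U_n$. At this point both squares in (8) are $o_P(1)$, and $H_n(\theta')=H_n(\theta^*)+o_P(1)$. Comparing it with $\hat u=\hat r\hat\theta$ gives

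$$H_n(\hat\theta)\le\min_MH_n+o_P(1).$$

Since $\hat u\in U_n$, we have $\hat r\to\tau$ and $\operatorname{dist}(\hat\theta,M)\to0$ in probability. By equicontinuity, the last inequality also holds for the point of $M$ nearest to $\hat\theta$.

The argmax theorem [14, Theorem 3.2.2] says that approximate minimizers of processes converging weakly in $C(M)$ converge in law to the minimizer of the limit, if that is almost surely unique. Lemma 2 now gives $\hat u\Rightarrow\tau\Theta$.

*Proof of (b).* Let $\mathbb P_\infty$ be the law of $(G_k,Y_k)_{k\in\mathcal K}$. Let $\mathbb Q_\infty$ be the law with the same marginals under which all these variables are independent. Both are product measures over $k$. Their $k$th factors are equivalent, with a likelihood ratio of second moment $(1-\rho^{2k})^{-1}$.

The partial products of these ratios form an $L^2$-bounded martingale. Hence $\mathbb P_\infty$ has a density with respect to $\mathbb Q_\infty$ whose second moment is $\prod_{k\in\mathcal K}(1-\rho^{2k})^{-1}$. By Kakutani's dichotomy, the two measures are equivalent.

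Keep $M$ fixed. Under $\mathbb Q_\infty$, the law of $H$ is invariant under orthogonal maps. Those fixing $a$ act transitively on $M$, so $\Theta$ is uniform under $\mathbb Q_\infty$. Thus $f(\Theta)=\mathbb E_{\mathbb Q_\infty}[d\mathbb P_\infty/d\mathbb Q_\infty\mid\Theta]$. This is positive, and Jensen's inequality gives the bound.

*Proof of (c).* In the Gaussian case, $R(w)=(\mu^\top(w-w_0))^2+(|w|_\Sigma-\tau)^2$. Theorem 4, which is proved independently, gives $\operatorname{dist}(\hat w_{\rm LS},\mathcal E)\to0$ almost surely.

Let $B$ be an open ball that meets $\mathcal E$. By (a) and (b),

$$\mathbb P(\hat w_{\rm LS}\in B\text{ infinitely often})\ge\limsup_n\mathbb P(\hat w_{\rm LS}\in B)\ge\mathbb P(w_\infty\in B)>0.$$

The event on the left is unchanged by permuting finitely many data pairs. By the Hewitt–Savage law it has probability one. Apply this to a countable base of balls. ∎

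### Proof of Lemma 1

Let $\boldsymbol p$ project onto the column space of $\boldsymbol x$. For a permutation matrix $\boldsymbol\pi$,

$$\min_w|\boldsymbol xw-\boldsymbol\pi y|^2=|y|^2-y^\top\boldsymbol\pi^\top\boldsymbol p\boldsymbol\pi y,$$

and the minimizing $w$ is unique because $\boldsymbol x$ has full rank. Given $\boldsymbol x$, the vector $y$ has a density. So two permutations tie with positive probability only if their quadratic forms agree. The column space is then invariant under some $\boldsymbol\pi\ne I$, which forces $\operatorname{rank}[\boldsymbol x,\boldsymbol\pi x^{(1)}]\le d$, where $x^{(1)}$ is the first column. This polynomial condition fails for some $\boldsymbol x$ when $d<n$, so it has probability zero.

For the inequality, permute $z'$ uniformly at random, which does not affect $A$. Put $z=\boldsymbol g\theta_0$. By Mehler's formula, the likelihood ratio against $\mathbb Q$ becomes

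$$\Lambda=\frac1{n!}\sum_\pi\sum_{\kappa\in\mathbb Z_{\ge0}^n}\rho^{|\kappa|}\prod_ih_{\kappa_i}(z_i)h_{\kappa_i}(z'_{\pi(i)}),\qquad |\kappa|=\sum_i\kappa_i.$$

Orthonormality gives

$$\mathbb E_{\mathbb Q}\Lambda^2=\sum_\kappa\rho^{2|\kappa|}\,\frac{\#\{\pi:\kappa\circ\pi=\kappa\}}{n!}.$$

Each orbit of multi-indices contributes $\rho^{2|\kappa|}$. The orbits are the integer partitions with at most $n$ parts, so the sum is at most $\prod_k(1-\rho^{2k})^{-1}$. Apply the Cauchy–Schwarz inequality. ∎

### Proof of Lemma 2

The terms of (5) are independent. They have means $-2\rho^k\langle\theta,\theta_0\rangle^k/k$ and variances $O(k^{-2})$. This gives convergence, and continuity of $\mathbb EH$.

Put $\eta=|\theta-\theta'|$. The increment of the $k$th term is $AB/k$, where $A=Z_k(\theta)-Z_k(\theta')$ and $B=Z_k(\theta)+Z_k(\theta')-2Y_k$. These are centered and jointly Gaussian, with

$$\mathbb EA^2=2(1-\langle\theta,\theta'\rangle^k)\le\min(4,k\eta^2),\qquad \mathbb EB^2\le16.$$

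Since $\operatorname{Var}(AB)\le2\,\mathbb EA^2\,\mathbb EB^2$,

$$\operatorname{Var}(AB/k)\le C\min(1,k\eta^2)/k^2.\tag{9}$$

The sum over $k$ is at most $C\psi(\eta)^2$. On the second Gaussian chaos, hypercontractivity gives $\|\cdot\|_p\le(p-1)\|\cdot\|_2$. This proves the first bound in (6), and Kolmogorov's criterion gives a continuous version.

For the second bound, chain along nets of mesh $2^{-j}\eta$ with at most $C2^{jd}$ points, and take $p=2d$. The result is at most $C\sum_j2^{j/2}\psi(2^{-j}\eta)\le C\psi(\eta)$.

For uniqueness, let $I=\{3,5,\dots,2d+1\}$ and condition on the sum of the terms with $k\notin I$. The vector $\omega=(G_k,Y_k)_{k\in I}$ is independent of that sum and has a Lebesgue density. The function $V(\omega)=\min_{\theta\in M}H(\theta;\omega)$ is locally Lipschitz, so it is almost surely differentiable at $\omega$.

If $\theta$ is a minimizer at such an $\omega$, then $H(\theta;\cdot)-V$ is nonnegative and vanishes at $\omega$. Hence $\nabla_\omega H(\theta;\omega)=\nabla V(\omega)$. It follows that all minimizers share the values

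$$Z_k(\theta)-Y_k\quad\text{and}\quad(Z_k(\theta)-Y_k)\,\theta^{\otimes k},\qquad k\in I.$$

The smooth image $\{(Z_k(\theta))_{k\in I}:\theta\in\mathbb S\}$ is a null subset of $\mathbb R^d$. Given the $G_k$, the vector $(Y_k)_{k\in I}$ almost surely avoids it. So $Z_k(\theta)-Y_k\ne0$ for some odd $k\in I$. All minimizers then have the same $\theta^{\otimes k}$, and therefore coincide. ∎

### Proof of Lemma 3

The main task is to control the extreme order statistics in all directions at once. Put

$$i_*=\min(i,n+1-i),\qquad t_i^0=\log\frac i{n+1-i},\qquad \lambda_i=1+|t_i^0|.$$

Among indices with $\lambda_i\in[j,j+1)$, the values of $i_*$ lie within a constant factor of each other. The sum of $1/i_*$ over these indices is therefore at most $C$. Hence, for $J\ge1$,

$$\sum_{\lambda_i\le J}\frac1{i_*\lambda_i}\le C\log(2J),\qquad\sum_{\lambda_i>J}\frac1{i_*\lambda_i^2}\le\frac CJ.\tag{10}$$

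We use two estimates. The second is obtained by transporting a Poincaré inequality, a known device; see [16].

**Proposition 1.** *Let $p\ge2$ be a power of two. The following bounds hold with constants depending only on $p$.*

*(i) The order statistics of $z\sim N(0,I_n)$ satisfy*

$$\|z_{(i)}-q_i\|_p\le C_p(i_*\lambda_i)^{-1/2},\qquad\|(1+z_{(i)}^2)^{-1}\|_p\le C_p/\lambda_i.$$

*(ii) Let $z\sim N(0,I_N)$. Let $F$ be locally Lipschitz, with $F$ and $\nabla F$ of polynomial growth. Then*

$$\|F-\mathbb EF\|_p^2\le C_p\|\Gamma(F)\|_{p/2},\qquad\text{where }\ \Gamma(F)=\sum_j\frac{(\partial_jF)^2}{1+z_j^2}.$$

*Proof.* Write $z_j=T(t_j)$, where the $t_j$ are standard logistic and $T(t)=\Phi^{-1}(1/(1+\exp(-t)))$. The usual Gaussian tail bounds give

$$T'=\frac{\Phi(T)(1-\Phi(T))}{\varphi(T)}\le\frac C{\sqrt{1+T^2}},\qquad 1+|t|\le C(1+T(t)^2).\tag{11}$$

(i) The variable $t_{(i)}$ is distributed as the logarithm of a ratio of independent gamma variables with shapes $i$ and $n+1-i$. For a gamma variable $A$ of shape $j$, Chernoff's bound gives

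$$\mathbb P(|\log(A/j)|>t)\le2\exp(-cj\min(t,t^2)).$$

So $\zeta_i=|t_{(i)}-t_i^0|$ satisfies $\|\zeta_i\|_p\le C_pi_*^{-1/2}$ for every $p$. For $t$ between $t_i^0$ and $t_{(i)}$, we have $\lambda_i\le(1+|t|)(1+\zeta_i)$. By (11), it follows that $(1+T(t)^2)^{-1}\le C(1+\zeta_i)/\lambda_i$. This proves the second bound. Integrating $T'$ gives $|z_{(i)}-q_i|\le C\zeta_i(1+\zeta_i)^{1/2}\lambda_i^{-1/2}$, which proves the first.

(ii) The logistic law is log-concave, so it satisfies a Poincaré inequality $\operatorname{Var}f\le C\,\mathbb E(f')^2$ [15]. Its products satisfy the same inequality with the same constant. By (11), $\operatorname{Var}F\le C\,\mathbb E\Gamma(F)$.

Now center $F$, let $p\ge4$, and apply this to $|F|^{p/2}$. Hölder's inequality gives

$$\|F\|_p^p\le\|F\|_{p/2}^p+Cp^2\|F\|_p^{p-2}\|\Gamma(F)\|_{p/2}.$$

Thus $\|F\|_p^2\le\|F\|_{p/2}^2+Cp^2\|\Gamma(F)\|_{p/2}$, and induction finishes the proof. ∎

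Part (i) gives $\|\Delta_i\|_p\le C_p(i_*\lambda_i)^{-1/2}$. Since $\lambda_i\le1+\log n$, the two $O(\log\log n)$ bounds follow from (10). Steps 1–3 take place under $\mathbb Q$.

*Step 1: equicontinuity.* There is nothing to prove if $d=1$. Otherwise, let $\eta=|\theta-\theta'|$ and $J=4/\eta^2$. Split $|\Delta|^2=F_{\rm in}+F_{\rm out}$ into the sums over $\lambda_i\le J$ and $\lambda_i>J$. Regard both as functions of $(z,z')$, where $z=\boldsymbol g\theta$.

Away from ties, sorting is locally a fixed permutation. Therefore

$$\Gamma(F_{\rm out})=4\sum_{\lambda_i>J}\Delta_i^2\Big(\frac1{1+z_{(i)}^2}+\frac1{1+z_{(i)}'^{\,2}}\Big).$$

Proposition 1, Hölder's inequality and (10) give $\|F_{\rm out}-\mathbb EF_{\rm out}\|_p\le C_pJ^{-1/2}\le C_p\eta$. Under $\mathbb Q$, the mean $\mathbb EF_{\rm out}$ does not depend on $\theta$.

For $F_{\rm in}$ we use the rotation argument of Maurey and Pisier [17]. Join $\theta$ to $\theta'$ by a unit-speed arc $\theta_t$ of length at most $\pi\eta/2$. For almost every $t$,

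$$\frac d{dt}F_{\rm in}(\boldsymbol g\theta_t,z')=\langle\nabla_zF_{\rm in},\boldsymbol g\dot\theta_t\rangle.$$

The vector $\boldsymbol g\dot\theta_t$ is standard Gaussian and independent of $(\boldsymbol g\theta_t,z')$. Also $|\nabla_zF_{\rm in}|^2=4F_{\rm in}$. By (10), the derivative has $L^p$ norm at most $C_p\sqrt{\log(2J)}$. Integrating, and adding the bound on $F_{\rm out}$, we get

$$\big\||\Delta(\theta)|^2-|\Delta(\theta')|^2\big\|_p\le C_p\psi(\eta).$$

The gradients of $b_1$ and $b_2$ in $z$ have norms $1$ and $|q|/\sqrt n$. The same rotation bounds their increments by $C_p\eta$. Kolmogorov's criterion with $p>2d$ shows that all three processes are asymptotically equicontinuous in probability.

*Step 2: the Hermite coordinates.* Fix $\theta$ and define

$$S_k=\frac1{\sqrt n}\sum_j\big(h_k(z_j)-h_k(z'_j)\big).$$

This sum is unchanged by sorting. Expand both terms around $q_i$, with $\xi_i=|z_{(i)}-q_i|+|z'_{(i)}-q_i|$. Taylor's theorem gives

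$$|S_k-\sqrt k\,b_k|\le\frac{C_k}{\sqrt n}\sum_i(1+|q_i|+\xi_i)^k\xi_i^2.$$

Since $\max_i|q_i|=O(\sqrt{\log n})$, Proposition 1(i) and (10) show that this tends to zero in every $L^p$. In particular, $b_k$ is bounded in every $L^p$, and $\mathbb Eb_k^2\to2/k$.

*Step 3: the remainder.* For $K\ge0$ put

$$R_K=|\Delta|^2-\sum_{k\le K}b_k^2,\qquad\Delta_i^K=\Delta_i-\frac1{\sqrt n}\sum_{k\le K}b_kh_{k-1}(q_i).$$

Then $\partial R_K/\partial\Delta_i=2\Delta_i^K$. Proposition 1 gives, with $C$ independent of $K$,

$$\operatorname{Var}R_K\le C\sum_i\frac{\|\Delta_i^K\|_4^2}{\lambda_i}=C\int_0^1\frac{n\|\Delta^K_{\lceil nv\rceil}\|_4^2}{\lambda_{\lceil nv\rceil}}\,dv.\tag{12}$$

Let $i=\lceil nv\rceil$ and $v_*=\min(v,1-v)$, so that $i_*\ge nv_*$. The integrand is at most

$$\frac{Cn}{i_*\lambda_i^2}+C_K(1+|q_i|)^{2K}\le\frac{C_K}{v_*(1+|\log v_*|)^2},$$

and the right side is integrable.

Now fix $v$ and put $x=\Phi^{-1}(v)$. Bahadur's representation of a sample quantile [18] gives

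$$\sqrt n\,\Delta_i=\frac1{\sqrt n}\sum_j\frac{\mathbb 1\{z_j>x\}-\mathbb 1\{z'_j>x\}}{\varphi(x)}+o_P(1).$$

For $k\ge1$, the $k$th Hermite coefficient of $\mathbb 1\{\cdot>x\}/\varphi(x)$ is $h_{k-1}(x)/\sqrt k$. By Step 2, passing from $\Delta_i$ to $\Delta_i^K$ removes the first $K$ Hermite components, up to $o_P(1)$. The central limit theorem then gives

$$\sqrt n\,\Delta_i^K\Rightarrow N(0,2\Psi_K(x)),\qquad\Psi_K(x)=\sum_{k>K}\frac{h_{k-1}(x)^2}k.$$

Eighth moments are bounded, so fourth moments converge. Dominated convergence in (12) yields

$$\limsup_n\operatorname{Var}R_K\le C\int_0^1\frac{\Psi_K(\Phi^{-1}(v))}{1+|\log(v/(1-v))|}\,dv.$$

For $K=0$ this integral is finite, by the domination above. Since $\Psi_K\downarrow0$, it tends to zero as $K\to\infty$. Together with Step 2, this proves

$$\lim_{K\to\infty}\limsup_n\ \mathbb E_{\mathbb Q}\Big(|\Delta|^2-c_n-\sum_{k\le K}\frac{S_k^2-2}k\Big)^2=0.\tag{13}$$

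*Step 4: return to $\mathbb P$.* All the quantities above are functions of $(\boldsymbol g,z'^\uparrow)$. By Lemma 1, the equicontinuity in Step 1 and the approximations in Step 2 and (13) hold in $\mathbb P$-probability.

Under $\mathbb P$, the $S_k(\theta)$ are normalized sums over i.i.d. rows $(g_j,z_j')$. Different degrees are uncorrelated, and

$$\mathbb E\,h_k(\langle g_j,\theta\rangle)h_k(\langle g_j,\theta'\rangle)=\langle\theta,\theta'\rangle^k,\qquad\mathbb E\,h_k(\langle g_j,\theta\rangle)h_k(z_j')=\rho^k\langle\theta,\theta_0\rangle^k.$$

These are the covariances of (4). So any finite collection of the $S_k(\theta)$ converges jointly to the corresponding $Z_k(\theta)-Y_k$. Letting $n\to\infty$ and then $K\to\infty$ gives the finite-dimensional convergence in Lemma 3. Equicontinuity completes the proof. ∎

### A.2 Proof of Theorem 2

*Proof of (b).* Here $a$ is parallel to $\theta_0$, so

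$$\tau M=\{u_0+\sigma v:\ v\perp u_0,\ |v|=1\}.$$

The law of $H$ is invariant under orthogonal maps fixing $\theta_0$. Its unique minimizer on $M$ is therefore uniform.

*Proof of (a).* Put

$$\varepsilon=1-\rho,\qquad\ell=\log(1/\varepsilon),\qquad\delta=\varepsilon\sqrt\ell,\qquad F(\theta)=H(\theta)-H(\theta_0).$$

All limits are as $\sigma\to0$, and constants do not depend on $\sigma$. With $\eta=|\theta-\theta_0|$,

$$\mathbb EF(\theta)=2\sum_{k\in\mathcal K}\frac{\rho^k(1-\langle\theta,\theta_0\rangle^k)}k=2\log\Big(1+\frac{\rho\eta^2}{2\varepsilon}\Big)+O(\eta^2).\tag{14}$$

*Step 1: $|\Theta-\theta_0|=O_P(\delta)$.* Either $a=0$ or $a$ is not parallel to $\theta_0$. So $M$ contains a deterministic point within $O(\varepsilon)$ of $\theta_0$. Applying (6) and (14) at this point gives $F(\Theta)\le O_P(\varepsilon\sqrt\ell)=o_P(\varepsilon\ell)$. We now exclude three regions, using (6) and (14) in each.

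- For $\eta\ge\varepsilon^{1/4}$, we have $\mathbb EF\ge c\ell$, while $\sup|F-\mathbb EF|=O_P(1)$.
- For $\varepsilon^{1/2}\le\eta\le\varepsilon^{1/4}$, we have $\mathbb EF\ge c$, while $\sup|F-\mathbb EF|=o_P(1)$.
- For $A\ge1$ and $j\ge0$, consider the shell $A2^j\delta\le\eta\le\min(A2^{j+1}\delta,\varepsilon^{1/2})$. There $\mathbb EF\ge cA^24^j\varepsilon\ell$ and $\mathbb E\sup|F-\mathbb EF|\le CA2^j\varepsilon\ell$. By Markov's inequality, $F\ge\frac12\mathbb EF$ on all these shells with probability at least $1-C/A$.

Hence $\limsup\mathbb P(|\Theta-\theta_0|>A\delta)\le C/A$.

*Step 2: local expansion.* For $t\perp\theta_0$, let $\theta(t)=(\theta_0+\delta t)/|\theta_0+\delta t|$. We claim that, uniformly for bounded $t$,

$$\frac{F(\theta(t))}{\varepsilon\ell}=|t|^2+\langle\Xi,t\rangle+o_P(1),\qquad\text{where }\ \Xi\Rightarrow N(0,8I)\text{ on }\theta_0^\perp.\tag{15}$$

By (14), the mean of the left side tends to $|t|^2$ uniformly. By (6), its centered increments have $L^p$ norm at most $C_p|t-t'|^{1/2}$ on bounded sets. So it suffices to prove (15) for each fixed $t$. Since $(\varepsilon\ell)^2=\delta^2\ell$, we may discard centered terms of variance $o(\delta^2\ell)$.

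Put $U_k=Z_k(\theta(t))-Z_k(\theta_0)$ and $V_k=Z_k(\theta_0)-Y_k$, so that

$$F(\theta(t))=\sum_{k\in\mathcal K}\frac{U_k^2+2U_kV_k}k.$$

Let $K=\lfloor1/(\delta^2\ell)\rfloor$. By (9), the terms with $k>K$ have total variance $O(\delta^2\log\ell)$.

Let $D_k$ be the gradient of $Z_k$ at $\theta_0$, projected onto $\theta_0^\perp$. Differentiating the covariance $\langle\theta,\theta'\rangle^k$ shows that $D_k\sim N(0,kI)$ and that $D_k$ is independent of $V_k$. With $\beta=(1+\delta^2|t|^2)^{-1/2}$, it also gives

$$\mathbb E\big(U_k-\delta\langle D_k,t\rangle\big)^2=2(1-\beta^k)-2k\beta^k\delta^2|t|^2+k\delta^2|t|^2=O(k^2\delta^4)\qquad(k\le K).$$

Thus, for $k\le K$, both $U_k^2/k$ and $2(U_k-\delta\langle D_k,t\rangle)V_k/k$ have variance $O(\delta^4)$. They are independent across $k$, so their total variance is $O(K\delta^4)=O(\delta^2/\ell)$. What remains is the expansion in (15), with

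$$\Xi=\frac2{\sqrt\ell}\sum_{k\in\mathcal K,\ k\le K}\frac{V_kD_k}k.$$

Given the $V_k$, this vector is centered Gaussian with covariance $(4/\ell)\big(\sum V_k^2/k\big)I$. The sum has variance $O(1)$ and mean

$$2\sum_{k\in\mathcal K,\ k\le K}\frac{1-\rho^k}k=2(\log K-\ell)+O(1)=2\ell+O(\log\ell).$$

The conditional covariance therefore tends to $8I$ in probability, which proves (15).

*Step 3: minimization.* The condition $\theta(t)\in M$ reads

$$\langle a,t\rangle=\langle a,\theta_0\rangle\,\frac{\rho\sqrt{1+\delta^2|t|^2}-1}\delta.$$

It is vacuous if $a=0$. Otherwise $a$ has a nonzero component in $\theta_0^\perp$, and the right side tends to zero uniformly on bounded sets, because $\varepsilon/\delta\to0$. So every bounded solution is within $o(1)$ of $\{\theta_0,a\}^\perp$. By the intermediate value theorem, every bounded point of this subspace is also within $o(1)$ of a solution.

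By Step 1, with probability tending to one $\Theta=\theta(\hat t)$, where $\hat t=O_P(1)$. Hence $\hat t=\Pi\hat t+o_P(1)$. Compare $\hat t$ in (15) with a solution near $-\Pi\Xi/2$. This gives $|\Pi\hat t+\Pi\Xi/2|^2=o_P(1)$, and so

$$(\Theta-\theta_0)/\delta\Rightarrow N(0,2\Pi).$$

Finally, $\Sigma^{1/2}(w_\infty-w_0)=\tau(\Theta-\theta_0)+O(\sigma^2)$. Since $\varepsilon\sim\sigma^2/(2s^2)$, we have $\sqrt2\,\tau\delta\sim\sigma^2\sqrt{\log(1/\sigma)}/s$. ∎

### Proof of Corollary 1

The first claim follows from Theorem 1(c). For the second, write

$$|w_\infty|^2-|w_0|^2=2\big\langle\Sigma^{-1/2}w_0,\ \Sigma^{1/2}(w_\infty-w_0)\big\rangle+|w_\infty-w_0|^2.$$

The hypothesis says exactly that $\Pi\Sigma^{-1/2}w_0\ne0$. Rescale as in the applicable part of Theorem 2. The last term then tends to zero in probability. The first converges to a symmetric law with no atom at zero. ∎

### A.3 Proof of Theorem 3

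Since $\rho$ stays away from $1$, Lemma 1 lets us work under $\mathbb Q$. For a fixed $\theta\in M$ we have $\mathbb EL(\tau\theta)=\tau^2c_n=O(\log\log n)$. So the fitted vector $\tilde{\boldsymbol x}\hat u$ is within $O_P(\sqrt{\log\log n})$ of a permutation of $y$.

Write $\tilde{\boldsymbol x}=\mathbf 1\bar a^\top+\boldsymbol g_c$, where $\bar a\sim N(a,I/n)$ is the vector of column means. Then $\boldsymbol g_c$ is a standard Gaussian map from $\mathbb R^d$ to $\mathbf 1^\perp$, independent of $(\bar a,y)$. Comparing the mean and the centered norm of the fit with those of $y$ gives

$$\langle\bar a,\hat u\rangle=\langle a,u_0\rangle+O_P\Big(\sqrt{\tfrac{\log\log n}n}\Big),\qquad|\boldsymbol g_c\hat u|^2/n=\tau^2+o_P(1).\tag{16}$$

*The component along $\bar a$.* Let $\nu=\bar a/|\bar a|$, and write $\hat u=\hat\beta\nu+\hat v$ with $\hat v\perp\nu$. Put $\kappa=|a|^2+d/n$. We have $|\bar a|^2/\kappa\to1$ in probability, because $d\to\infty$ and $|a|/\sqrt n\le\kappa/(2\sqrt d)$. Since $n\kappa/\log\log n\to\infty$, (16) shows that both $\hat\beta$ and $\langle\nu,u_0\rangle$ equal $\langle a,u_0\rangle/\sqrt\kappa+o_P(1)$. Therefore, in probability,

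$$\hat\beta^2\to\gamma,\qquad\hat\beta\langle\nu,u_0\rangle\to\gamma.\tag{17}$$

*The remaining component.* Let $\boldsymbol b$ be the restriction of $\boldsymbol g_c$ to $\nu^\perp$, and let $V$ be its range, of dimension $d-1$. Split $\boldsymbol g_c\nu=v_1+v_2$ with $v_1\in V$ and $v_2\perp V$. The column space of $\tilde{\boldsymbol x}$ is the orthogonal sum of $V$ and the line through $|\bar a|\mathbf 1+v_2$.

By Lemma 1, the fit is the unique point of this space nearest to the set of permutations of $y$. It is therefore determined by $\mathcal F=(\bar a,y,V,v_2)$. We can write

$$\tilde{\boldsymbol x}\hat u=\hat\beta(|\bar a|\mathbf 1+v_2)+v_3,\qquad v_3=\hat\beta v_1+\boldsymbol b\hat v\in V,$$

where $\hat\beta$ and $v_3$ are functions of $\mathcal F$. Given $\mathcal F$, the vector $v_1$ is standard Gaussian in $V$ and independent of $\boldsymbol b$.

We have $|v_1|^2/n\to\alpha$ and $|v_2|^2/n\to1-\alpha$. By (16) and (17), $|v_3|^2/n\to s^2+\sigma^2-\gamma(1-\alpha)$. Conditioning on $\mathcal F$ gives $\langle v_1,v_3\rangle=O_P(\sqrt n)$. Hence

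$$|v_3-\hat\beta v_1|^2/n\to s^2+\sigma^2-\gamma(1-\alpha)+\gamma\alpha.$$

Given $\mathcal F$ and $v_1$, the law of $\boldsymbol b:\nu^\perp\to V$ is invariant under orthogonal maps on either side. Its singular values are those of an $(n-1)\times(d-1)$ standard Gaussian matrix. So $\hat v=\boldsymbol b^{-1}(v_3-\hat\beta v_1)$ has a uniform direction in $\nu^\perp$. Moreover, $|\hat v|^2/|v_3-\hat\beta v_1|^2$ is distributed as a diagonal entry of the inverse Wishart matrix, that is, as $1/\chi^2_{n-d+1}$. It follows that

$$|\hat u|^2\to\gamma+\frac{s^2+\sigma^2-\gamma(1-\alpha)+\gamma\alpha}{1-\alpha}=\frac{s^2+\sigma^2+\alpha\gamma}{1-\alpha}.$$

The uniform direction gives $\langle\hat v,u_0\rangle=O_P(d^{-1/2})$. By (17), $\langle\hat u,u_0\rangle\to\gamma$. ∎

### A.4 Proof of Theorem 4

Let $\hat R_n(w)=|(\boldsymbol xw)^\uparrow-y^\uparrow|^2/n$. This is the squared 2-Wasserstein distance between the empirical laws of $\boldsymbol xw$ and $y$. Empirical laws of square-integrable i.i.d. vectors converge almost surely in this distance, since they converge weakly and their second moments converge [19, Chapter 7]. The triangle inequality gives, almost surely,

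$$\sup_w\frac{\big|\sqrt{\hat R_n(w)}-\sqrt{R(w)}\big|}{1+|w|}\to0.$$

The function $R$ is continuous, and $\sqrt{R(w)}\ge|w|_\Omega-\|Y\|_2$. So its minimizers form a nonempty compact set. The minimizers of $\hat R_n$ are eventually bounded and approach that set.

Let $m(w)$ be the largest value of $\mathbb E[AB]$ over couplings with $A$ distributed as $\langle X,w\rangle$ and $B$ distributed as $Y$. For $t>0$,

$$R(tw)=t^2|w|_\Omega^2-2t\,m(w)+\mathbb EY^2.$$

If $w$ minimizes $R$, the derivative at $t=1$ vanishes, so $m(w)=|w|_\Omega^2$. Every minimizer therefore satisfies

$$|w|_\Omega^2=\mathbb EY^2-R_*=|w_0|_\Omega^2+\sigma^2-R_*.$$

Finally, the coupling $(\langle X,w_0\rangle,Y)$ has cost $\sigma^2$. Under the last hypothesis of the theorem, there are support points $t<t'$ of $\langle X,w_0\rangle$ and support points $v,v'$ of the noise with $v-v'>t'-t$. By independence, the support of this coupling contains $(t,t+v)$ and $(t',t'+v')$, which are oppositely ordered. An optimal coupling for the quadratic cost has monotone support [19, Chapter 2]. Hence $R_*\le R(w_0)<\sigma^2$. ∎
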